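\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{hyp}{Bipartite planted clique conjecture}
\def\R{\mathbb R}
\def\tr{\operatorname{tr}}
\def\sgn{\operatorname{sgn}}
\def\ep{\varepsilon}
\def\eps{\epsilon}
\def\hth{\widehat\theta}
\def\scrP{\mathscr P}

\begin{document}

\title[One coefficient beyond square-root sparsity]{Confidence Intervals for One Coefficient in Doubly Sparse Linear Models: Low-Degree and Planted-Clique Barriers at Square-Root Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether computation can limit inference on a single preassigned regression coefficient. There are $n$ observations and $p\ge n$ controls. The response and the covariate of interest are both $s$-sparse in the controls, with homoscedastic Gaussian errors. Debiased Lasso intervals have length of order $n^{-1/2}$ when $s\log p=o(n^{1/2})$. For two classes of well-conditioned designs we show that this length remains attainable when $s\log p=o(n^{2/3})$, by a convex program of superpolynomial size, and we prove computational lower bounds at the original exponent $1/2$. The first class consists of Gaussian designs with unknown covariance and $p/n\to\phi\in(1,\infty)$. There, if $n^{1/2+\delta}\le s\le n$, every polynomial estimator of degree at most $n^c$ has worst-case root mean squared error at least $n^{-1/2+c}$, for some $c>0$. The second class consists of two Gaussian populations whose covariances are proportional up to rank one. There, assuming the bipartite planted clique conjecture, no polynomial-time estimator improves on the debiased Lasso rate by more than logarithmic factors when $n^{1/2+\delta}\le s\le n^{1-\delta}$ and $s^{2+\delta}\le p\le n^{1/\delta}$.
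\end{abstract}

\maketitle

\section{Introduction}
In many regression studies one coefficient is of primary interest, and a large number of other variables are included to remove confounding. The low-dimensional projection estimator (LDPE) of Zhang and Zhang \cite{ZZ14}, now also called the debiased Lasso, gives a confidence interval for such a coefficient without any lower bound on the size of the other coefficients. Closely related methods appear in \cite{vdG14,JM14,BCH14,CCD18}. They run in polynomial time and give intervals of length $O(n^{-1/2})$ when the sparsity $s$ satisfies $s\log p=o(n^{1/2})$. Consistent estimation needs only $s\log p=o(n)$, and much work has gone into explaining the difference.

The established explanation is statistical. For Gaussian designs with unknown covariance, no method has error of smaller order than $s(\log p)/n$, provided that $s\le p^{1/2-\delta}$ \cite{RSZZ15,CG17}. The restriction on $s$ can be relaxed if the covariance is known, or if the covariate of interest has a much sparser regression on the controls \cite{JM18}. However, the proviso $s\le p^{1/2-\delta}$ matters. When $p$ is a constant multiple of $n$, it excludes every $s\ge n^{1/2}$.

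We show that there is a second obstacle, which is computational, and that it arises for a single coefficient. We work in the doubly sparse model, where the response and the covariate of interest both have $s$-sparse regressions on the controls, with homoscedastic Gaussian errors. We first construct a second-order version of the LDPE. For the two design classes below, it gives intervals of length $O_P(n^{-1/2})$ whenever $s\log p=o(n^{2/3})$. For $s\ge n^{1/2+\delta}$ it takes superpolynomial time. Our main results are two lower bounds that address this cost.

The first concerns Gaussian designs with an unknown covariance of bounded condition number and $p/n\to\phi\in(1,\infty)$. For $n^{1/2+\delta}\le s\le n$, we construct a prior under which the coefficient exceeds $n^{-1/2+c}$ in absolute value, and yet every polynomial in the data of degree at most $n^c$ is asymptotically uncorrelated with its sign. This holds for every $\phi>1$, whereas least squares succeeds for $\phi<1$. It also holds for condition numbers arbitrarily close to one and for row-sparse precision matrices. If $p/n\to\infty$ and $p$ is polynomial in $n$, the lower bound becomes $s/n^{1+\eps}$ for any $\eps>0$, which matches the exponent of the LDPE. These statements about polynomials are unconditional.

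The second concerns samples from two Gaussian populations whose covariances are proportional, with ratio at least $3/2$, up to a term of rank one. Under the bipartite planted clique conjecture, every polynomial-time estimator has error at least $s/n$ up to logarithms. This requires $n^{1/2+\delta}\le s\le n^{1-\delta}$ and $s^{2+\delta}\le p\le n^{1/\delta}$.

The main difference from earlier computational lower bounds for regression is that the target is one coordinate and the design is well conditioned. The bounds in \cite{ZWJ14,KKMR24,BDT24} concern prediction with ill-conditioned designs. The closest work is that of Xie and Huang \cite{XH26}, who give low-degree and sparse CCA evidence of hardness for testing linear functionals when $s\le p^{1/2-\delta}$. Their gap requires loadings of growing support; for one coordinate their statistical and computational bounds have the same order.

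Several ingredients come from elsewhere. The second-order LDPE relaxes Rao's quadratic unbiased estimation \cite{Rao71} in the way that the LDPE relaxes least squares. Quadratic corrections with a known or separately estimated covariance appear in \cite{RLTV08,Dic14,VG18}, and identification from differences between populations appears in \cite{Rig03}. The idea that low-order spectral moments do not determine a form in the inverse covariance is used for dense regression in \cite{KV18}; see also \cite{Lu26} for dense models with $p/n>1$. We use the cumulant inequality of Schramm and Wein \cite{SW22}. Low-degree bounds for two planted distributions were developed in \cite{RSWY23}, and bounds with sharp constants in \cite{SoW25}. Our reduction uses devices from \cite{BR13,MW15,BBH18}.

\section{Methodology}
We consider inference on $\theta\in\R$ in the model
\begin{equation}\label{LM}
y=\theta x+W\beta+\ep,\qquad x=W\gamma+\xi,
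\end{equation}
where $W\in\R^{n\times p}$ holds the controls, and $\ep\sim N(0,\sigma^2I)$, $\xi\sim N(0,\nu^2I)$ and $W$ are independent. For a fixed $M>1$ we assume throughout that
\begin{equation}\label{par}
\|\beta\|_0\vee\|\gamma\|_0\le s,\qquad |\theta|\vee\|\beta\|_2\vee\|\gamma\|_2\le M,\qquad \sigma^2,\nu^2\in[1/M,M].
\end{equation}
For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The columns of $W$ indexed by $J$ form $W_J$. Limits are taken as $n\to\infty$, with $p$ and $s$ depending on $n$. Constants $C$ may change from line to line and do not depend on $n$.

\subsection{Bias corrected bilinear estimators}
The regression of $y$ on $W$ has coefficient $\pi=\beta+\theta\gamma$. Let $\widehat\gamma$ and $\widehat\pi$ be initial estimators from an independent sample. Put $g=\gamma-\widehat\gamma$ and $h=\pi-\widehat\pi-\theta g$. The residuals satisfy
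\[
r_x=x-W\widehat\gamma=\xi+Wg,\qquad r_y=y-W\widehat\pi=\theta r_x+\ep+Wh .
\]
Let $Q$ be a symmetric $n\times n$ matrix that depends only on $W$ and has $\tr Q=1$. Define
\begin{equation}\label{est}
\hth=\frac{z^Tr_y}{z^Tr_x},\qquad z=Qr_x .
\end{equation}
Its error is given by
\begin{equation}\label{decomp}
(z^Tr_x)(\hth-\theta)=z^T\ep+\xi^TQWh+g^TW^TQWh .
\end{equation}
The choice $Q=I/n$ gives a sample-split LDPE. The last term of (\ref{decomp}) can then be of order $s(\log p)/n$, and this is the source of the square-root restriction.

\subsection{Second-order projections}
The last term vanishes if $W^TQW=0$, but this is incompatible with $\tr Q=1$ when $W$ has rank $n$. Since $g$ and $h$ are nearly sparse, it is enough that the small principal submatrices of $W^TQW$ be small. In analogy with \cite{ZZ14}, define a bias factor of order $k$ and a noise factor by
\[
\eta_k(Q)=\max_{|J|\le2k}\|W_J^TQW_J\|,\qquad \tau(Q)=\sqrt n\,\|Q\| .
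\]
We call (\ref{est}) the second-order LDPE when $Q$ solves
\begin{equation}\label{prog}
\text{minimize }\eta_k(Q)\quad\text{subject to}\quad Q=Q^T,\quad \tr Q=1,\quad \tau(Q)\le\tau^* .
\end{equation}
This is a semidefinite program of size $p^{O(k)}$. It does not involve the distribution of $W$.

\subsection{Implementation and confidence intervals}
With $\widehat\sigma^2=\|r_y-\hth r_x\|_2^2/n$ and $\Phi$ the standard normal distribution function, the interval of nominal level $1-\alpha$ is
\begin{equation}\label{CI}
\hth\pm\Phi^{-1}(1-\alpha/2)\,\widehat\sigma\,\|z\|_2/|z^Tr_x| .
\end{equation}
Table \ref{alg} gives the procedure for a single sample. For convenience $n$ is a multiple of four.

\begin{table}[ht]
\caption{The second-order LDPE}\label{alg}
\begin{tabular}{ll}
\toprule
Input: & an order $k$ and a bound $\tau^*$ for the noise factor.\\
Step 1: & From the odd-numbered rows in the first half of the sample, compute\\
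& Lasso estimators $\widehat\gamma$ and $\widehat\pi$ with penalty level $C_0\sqrt{(\log p)/n}$.\\
Step 2: & On the second half of the sample, solve (\ref{prog}).\\
Output: & (\ref{est}) and (\ref{CI}), computed on the second half.\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Results}
Subsections 3.1 and 3.2 establish what can be achieved without a limit on computation. Subsections 3.3 and 3.4 contain the lower bounds. All proofs are in the Appendix.

\subsection{Confidence intervals for a general design}
Let $\Delta_n=\sqrt{s(\log p)/n}$. We require of the initial estimators that
\begin{equation}\label{init}
\|u\|_2+\|u\|_1/\sqrt s+\|Wu\|_2/\sqrt n=O_P(\Delta_n)\qquad\text{for }u=g\text{ and }u=h .
\end{equation}
In the following theorem $W$ may be deterministic.

\begin{theorem}\label{th1}
Assume (\ref{LM}), (\ref{par}), (\ref{init}), $\Delta_n\to0$ and $1\le k\le s$. Suppose that $\tau(Q)\le\tau_n$ and $\eta_k(Q)(s/k)\Delta_n^2\le b_n$ with probability tending to one, where $\tau_n+b_n\to0$. Then
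\[
\hth-\theta=O_P(\tau_n+b_n).
\]
If also $\sqrt n(\tau_n\Delta_n+b_n)\to0$, then (\ref{CI}) has length $O_P(\tau_n)$ and its coverage tends to $1-\alpha$.
\end{theorem}

\subsection{Checking the conditions for random designs}
We study two classes of distributions. In both, (\ref{LM}) and (\ref{par}) hold, the rows of $W$ are independent, and the covariance matrices are unknown with eigenvalues in $[1/M,M]$.

In the \emph{Gaussian class} $\scrP_1$, every row of $W$ is $N(0,\Sigma)$.

In the \emph{two-population class} $\scrP_2$, the odd rows are $N(0,\Sigma_1)$ and the even rows are $N(0,\Sigma_2)$, where $\Sigma_2-\lambda\Sigma_1$ has rank at most one for some $\lambda\in[3/2,M]$.

\begin{theorem}\label{th2}
Let $p\ge n$, $s\log p=o(n)$ and $1\le k\le s$. Let $C_0$ be a sufficiently large constant depending on $M$. Take $\tau^*=C_0\sqrt p/n$ for $\scrP_1$ and $\tau^*=C_0/\sqrt n$ for $\scrP_2$, and put
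\[
d_n=\frac{s^2(\log p)^{3/2}}{n\sqrt k}.
\]
The following hold uniformly over either class.\\
(i) If Step 2 of Table \ref{alg} is replaced by the choice $Q\propto I$, then $\hth-\theta=O_P(n^{-1/2}+s(\log p)/n)$.\\
(ii) If $\tau^*(1+d_n)\to0$, the second-order LDPE satisfies $\hth-\theta=O_P(\tau^*(1+d_n))$.\\
(iii) Suppose $d_n\to0$, and in the case of $\scrP_1$ also $p=O(n)$. Then the interval of Table \ref{alg} has length $O_P(n^{-1/2})$ and its coverage tends to $1-\alpha$.
\end{theorem}

Part (i) is the familiar rate of the LDPE and is attained in polynomial time. For $k=s$, the condition $d_n\to0$ reads $s\log p=o(n^{2/3})$. If $s=n^{1/2+\delta}$ with $0<\delta<1/6$, an order $k=n^{4\delta}$ times a power of $\log p$ is enough. A similar exchange of time for sparsity occurs in sparse principal component analysis \cite{DKWB24}.

\subsection{Lower bounds for polynomials, Gaussian design}
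Polynomials of low degree are a standard model of efficient procedures \cite{KWB19,SW22}. They include power iteration and $U$-statistics with polynomial kernels, and they reproduce the best known algorithmic thresholds in many planted problems. Let $\R_D$ be the set of real polynomials of degree at most $D$ in the entries of $(y,x,W)$. Their coefficients are unrestricted.

\begin{theorem}\label{th3}
Fix $\delta,\eps>0$ and $0<a\le\min(1,M-1)/10$. Suppose that $n^{1/2+\delta}\le s\le n\le p\le n^{1/\delta}$, and put
\begin{equation}\label{rate}
r_n=n^{-1/2-\eps}\Big(\frac s{\sqrt n}\Big)^{\psi},\qquad
\psi=1-\frac{2\log(1/a+2)}{\log(p/n)+2\log(1/a-4)} .
\end{equation}
Let $D=n^c$ with $c=\min(\eps/2,\delta)/30$. For all large $n$ there is a prior $\Pi$ on $\scrP_1$ under which $|\theta|\ge r_n$, the sign of $\theta$ is uniform, and
\begin{equation}\label{corr}
\sup_{0\ne F\in\R_D}\frac{|E_\Pi\{F\sgn(\theta)\}|}{(E_\Pi F^2)^{1/2}}\to0 .
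\end{equation}
Moreover,
\begin{equation}\label{mse}
\inf_{F\in\R_D}\ \sup_{\scrP_1}E(F-\theta)^2\ \ge\ \inf_{F\in\R_D}E_\Pi(F-\theta)^2\ \ge\ (1-o(1))\,r_n^2 .
\end{equation}
\end{theorem}

The exponent $\psi$ is positive exactly when $p/n>\{(1+2a)/(1-4a)\}^2$. Hence it can be kept away from zero, by taking $a$ small, whenever $p/n$ has a limit larger than one. Also $\psi\to1$ as $p/n\to\infty$. Combining these facts with Theorem \ref{th2} for $k=s$ gives the following gap.

\begin{corollary}\label{cor}
Consider $\scrP_1$ with any $M>1$, and let $s=\lfloor n^\vartheta\rfloor$.\\
(i) Let $p/n\to\phi\in(1,\infty)$ and $1/2<\vartheta<2/3$. The interval of Table \ref{alg} is asymptotically valid and has length $O_P(n^{-1/2})$. For some $c>0$ and all large $n$, every polynomial of degree at most $n^c$ has worst-case root mean squared error at least $n^{-1/2+c}$.\\
(ii) Let $p/n\to\infty$, $p=n^{1+o(1)}$ and $1/2<\vartheta<1$, and fix $\eps>0$. The second-order LDPE has error $O_P(n^\eps\{n^{-1/2}+(s/n)^{3/2}\})$. For some $c>0$ and all large $n$, every polynomial of degree at most $n^c$ has worst-case root mean squared error at least $s/n^{1+\eps}$.
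\end{corollary}

The comparison can also be made on a single testing problem. In case (i), $\sgn(\hth)=\sgn(\theta)$ with $\Pi$-probability tending to one, while by (\ref{corr}) no polynomial in $\R_D$ is correlated with $\sgn(\theta)$.

\begin{remark}
Under $\Pi$, every row of the precision matrix of $(x,W)$ has at most $s$ nonzero entries. The lower bound is therefore unaffected by row sparsity assumptions such as those used for random designs in \cite{ZZ14,vdG14}.
\end{remark}

The prior is a chain of $K$ latent factors, each of which loads on a small random set of controls. Only neighboring factors are correlated. The response loads on the first factor and $x$ loads on the last, with a random sign. Thus $x$ and $y$ are marginally independent, but adjusting for $W$ makes them dependent, with $|\theta|$ roughly $(s/n)a^K$. An exhaustive search can find the factors. A low-degree statistic must instead sum over paths that visit about $K$ controls, and each step multiplies its variance by $p/n$. This is why the bound holds as soon as $p/n>1$.

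\subsection{Lower bounds for polynomial time, two populations}
For $\scrP_2$ we can treat all polynomial-time procedures, under a conjecture of Brennan and Bresler \cite[Conjecture 2.3]{BB20}. We need only the following weak form. As in \cite{BBH18}, real arithmetic and sampling of normal and uniform variables have unit cost, and algorithms may depend on the dimensions of the problem.

\begin{hyp}
Fix $\delta>0$. Let $n^\delta\le N_i\le n^{1/\delta}$ and $k_i\le N_i^{1/2-\delta}$ for $i=1,2$. Under the null hypothesis, an $N_1\times N_2$ matrix has independent Bernoulli$(1/2)$ entries. Under the alternative, the entries of a uniformly random $k_1\times k_2$ submatrix are then set to one. No randomized polynomial-time test has both error probabilities tending to zero.
\end{hyp}

\begin{theorem}\label{th4}
Assume the bipartite planted clique conjecture. Fix $\delta>0$ and $M\ge4$. Suppose that $n^{1/2+\delta}\le s\le n^{1-\delta}$ and $s^{2+\delta}\le p\le n^{1/\delta}$. Then no randomized polynomial-time estimator $\widetilde\theta$ satisfies
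\begin{equation}\label{pc}
\inf_{\scrP_2}P\Big\{|\widetilde\theta-\theta|\le\frac s{n(\log p)^4}\Big\}\ge\frac34\qquad\text{for all large }n .
\end{equation}
\end{theorem}

By Theorem \ref{th2} (i), the LDPE is then optimal up to logarithms among polynomial-time estimators on $\scrP_2$. The midpoint of a short interval is an accurate estimator. Hence, under the assumptions of Theorem \ref{th4} and for $s\log p=o(n^{2/3})$, asymptotically valid $95\%$ intervals of length $O_P(n^{-1/2})$ exist on $\scrP_2$, but none can be computed in polynomial time.

\section{Discussion}
Zhang and Zhang obtained $s\log p=o(n^{1/2})$ as a sufficient condition for their method. On the two classes studied here, the exponent $1/2$ is not the statistical limit. It is the limit for low-degree polynomials on the first class and, conditionally, for all efficient procedures on the second.

The two lower bounds have different scope. Theorem \ref{th3} covers the standard Gaussian model, but for general algorithms it is evidence rather than proof, since low-degree predictions can fail \cite{HW21}. Theorem \ref{th4} covers all polynomial-time algorithms, but it rests on a conjecture and uses two populations. We do not have a reduction for $\scrP_1$. The difficulty is that both hypotheses in Theorem \ref{th3} contain an easily detected signal, and only the sign linking its two ends is hidden.

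We do not claim that the exponent $2/3$, or the exponent $\psi$ for bounded $p/n$, is sharp. The second-order LDPE relies on homoscedasticity and on the sparsity of $\gamma$. It serves here as a benchmark, and we have not studied it numerically.

\section{Appendix}

\noindent{\bf Proof of Theorem \ref{th1}.}
Order the coordinates of a vector $u$ by decreasing magnitude and split them into consecutive blocks $J_1,J_2,\ldots$ of size $k$. Then
\[
\sum_i\|u_{J_i}\|_2\le\|u\|_2+\|u\|_1/\sqrt k\le\sqrt{s/k}\,\big(\|u\|_2+\|u\|_1/\sqrt s\big).
\]
The union of two blocks has at most $2k$ elements. By (\ref{init}), $g^TW^TQWh$ and $g^TW^TQWg$ are therefore $O_P(b_n)$. For $u\in\{g,h\}$, the variable $\xi^TQWu$ is conditionally centered normal with standard deviation at most $\nu\|Q\|\|Wu\|_2=O_P(\tau_n\Delta_n)$. Since $\tr Q=1$ and $\|Q\|_F\le\tau(Q)$, we have $\xi^TQ\xi=\nu^2+O_P(\tau_n)$. Thus $z^Tr_x=\nu^2+o_P(1)$.

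We also have $\|r_x\|_2^2/n=\nu^2+o_P(1)$, so that
\[
\frac{\nu+o_P(1)}{\sqrt n}=\frac{|z^Tr_x|}{\|r_x\|_2}\le\|z\|_2\le\|Q\|\|r_x\|_2=O_P(\tau_n).
\]
As $z$ is independent of $\ep$, $z^T\ep/\|z\|_2\sim N(0,\sigma^2)$. The first claim now follows from (\ref{decomp}). Under the additional condition, the last two terms of (\ref{decomp}) are $o_P(\|z\|_2)$. Finally, $r_y-\hth r_x=\ep+Wh+(\theta-\hth)r_x$ gives $\widehat\sigma=\sigma+o_P(1)$. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{th2}.}
It suffices to argue along an arbitrary sequence of distributions in the class. Consider a Gaussian design with eigenvalues in $[1/M,M]$, bounded noise variance, a $2s$-sparse coefficient vector and $s\log p=o(n)$. The Lasso of Step 1 then has $\ell_2$ error $O_P(\Delta_n)$ and $\ell_1$ error $O_P(\sqrt s\Delta_n)$ \cite{BRT09,RWY10}. The second half of the sample is independent of $g$ and $h$, so $E(\|Wu\|_2^2\mid u)\le nM\|u\|_2^2$ for both. This gives (\ref{init}). From now on $n$ and $W$ refer to the second half, which changes only constants.

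We use two standard facts. First, $|\chi^2_d-d|\le2\sqrt{dL}+2L$ with probability at least $1-2e^{-L}$. Second, the unit sphere of a space of dimension at most $2k$ has a net of at most $9^{2k}$ points on which any quadratic form attains at least half its maximal absolute value. With $L=Ck\log p=o(n)$ and a union bound, the sample covariance matrix of each population satisfies
\begin{equation}\label{cov}
\max_{|J|\le2k}\|(\widehat\Sigma-\Sigma)_{JJ}\|\le C\sqrt{k(\log p)/n}
\end{equation}
with probability tending to one. Taking $k=s$ gives $\eta_s(I/n)\le2M$, and Theorem \ref{th1} yields (i).

For (ii) and (iii) it is enough to exhibit, with probability tending to one, a feasible $Q^*$ in (\ref{prog}) with $\eta_k(Q^*)\le C\tau^*\sqrt{k\log p}$. Theorem \ref{th1} then applies with $\tau_n=\tau^*$ and $b_n=C\tau^*d_n$.

For $\scrP_1$, the matrix $G=W\Sigma^{-1/2}$ has independent standard normal entries. Let
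\[
Q^*=\frac In-\frac1{n^2}\Big(GG^T-\frac{\|G\|_F^2}nI\Big),
\]
so that $\tr Q^*=1$. The singular values of $G$ are within $2\sqrt n$ of $\sqrt p$ with probability at least $1-2e^{-n/2}$ \cite{DS01}. Then $\|GG^T-pI\|\le8\sqrt{np}$ and $\tau(Q^*)\le17\sqrt p/n$. For a fixed unit vector $u$ put $f=Gu$ and $q=\|f\|_2^2/n$. Splitting $G^Tf$ along $u$ and its orthogonal complement gives $\|G^Tf\|_2^2=\|f\|_2^4+\|f\|_2^2\,U$ with $U\sim\chi^2_{p-1}$. Hence
\[
f^TQ^*f=q(1-q)-(q/n)\big(U-\|G\|_F^2/n\big).
\]
This is at most $C\sqrt{pL}/n$ in absolute value with probability at least $1-6e^{-L}$. A union bound over nets of the spaces $\Sigma^{1/2}\R^J$, $|J|\le2k$, gives $\eta_k(Q^*)\le C\sqrt{pk\log p}/n$.

For $\scrP_2$, write $(\lambda\Sigma_1-\Sigma_2)/(\lambda-1)=\ell vv^T$ with $\|v\|_2=1$ and $|\ell|\le C$. Let $Q_0$ be diagonal, with entries $2\lambda/\{n(\lambda-1)\}$ in odd positions and $-2/\{n(\lambda-1)\}$ in even positions. Then $\tr Q_0=1$, $\|Q_0\|\le6/n$ and $W^TQ_0W=(\lambda\widehat\Sigma_1-\widehat\Sigma_2)/(\lambda-1)$. Let $\zeta\in\R^n$ agree with $(2/n)W\Sigma_1^{-1}v$ in odd positions and vanish elsewhere, so that $W^T\zeta=\widehat\Sigma_1\Sigma_1^{-1}v$. By Bernstein's inequality, $\|\zeta\|_2^2\le C/n$ and $\|W^T\zeta-v\|_\infty\le C\sqrt{(\log p)/n}$ with probability tending to one. Together with (\ref{cov}), this shows that
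\[
Q^*=(Q_0-\ell\zeta\zeta^T)/(1-\ell\|\zeta\|_2^2)
\]
has trace one, $\tau(Q^*)\le C/\sqrt n$ and $\eta_k(Q^*)\le C\sqrt{k(\log p)/n}$. \hfill$\square$

\medskip
We now construct the prior for Theorem \ref{th3}. Let $\varrho=a/(1-4a)\le1/6$, and let $K$ be the smallest integer with
\begin{equation}\label{K}
\big\{p/(n\varrho^2)\big\}^{K-2}\ge s^2/n .
\end{equation}
Then $3\le K\le3+\log n$. Put
\[
\mu=n^{-\min(\eps/2,\delta)},\qquad m=\frac s{2K},\qquad t=\frac{\mu m}n .
\]
Let $A$ be the $K\times K$ tridiagonal matrix with $2a$ on the diagonal and $a$ next to it. Its eigenvalues lie in $(0,4a)$.

Let $\omega$ be a uniform sign. Let $v_1,\ldots,v_p\in\R^K$ be independent. Each takes each of the $2K$ values $\pm e_l/\sqrt m$ with probability $m/(2p)$, where $e_l$ is the $l$th coordinate vector, and is zero otherwise. Let $V$ have rows $v_j^T$. With independent $f_1,\ldots,f_n\sim N(0,A)$, define
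\begin{equation}\label{signal}
S_{ij}=f_i^Tv_j\quad(j\le p),\qquad S_{iy}=\sqrt t\,f_{i1},\qquad S_{ix}=\omega\sqrt t\,f_{iK}.
\end{equation}
The data $(W,y,x)$ are obtained by adding independent $N(0,1)$ noise to these entries. We write $P_0$ and $E_0$ for this joint law.

The matrix $\Lambda=V^TV$ is diagonal, with $m\Lambda_{ll}\sim\mathrm{Bin}(p,m/p)$. Let $\mathscr G$ be the event that $|\Lambda_{ll}-1|\le1/K$ for all $l$. By the Chernoff bound, for large $n$,
\begin{equation}\label{good}
P_0(\mathscr G^c)\le2Ke^{-m/(3K^2)}\le e^{-\sqrt n}.
\end{equation}
The prior $\Pi$ is the law of $(V,\omega)$ given $\mathscr G$. The first lemma shows that it has the required support.

\begin{lemma}\label{lm1}
For large $n$ and $V\in\mathscr G$, the law of the data given $(V,\omega)$ belongs to $\scrP_1$. Moreover $\sgn(\theta)=(-1)^K\omega$ and $|\theta|\ge r_n$, and any two values of $|\theta|$ differ by at most an absolute constant factor.
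\end{lemma}

\noindent{\bf Proof.}
The rows of $(W,y,x)$ are independent $N(0,I+BAB^T)$, where the loading matrix $B$ satisfies $B^TB=\Lambda+t(e_1e_1^T+e_Ke_K^T)\preceq2.5\,I$. This covariance has eigenvalues in $[1,1+10a]\subset[1,M]$. Hence (\ref{LM}) holds, the conditional variances lie in $[1,M]$, and the regression vectors have norm at most $M$. At most $1.5Km=3s/4$ of the $v_j$ are nonzero, and each remaining control is independent of all other variables. This gives the sparsity of $\beta$, of $\gamma$ and of the precision matrix.

Given the $i$th row of $W$, the vector $f_i$ has covariance
\[
R=(A^{-1}+\Lambda)^{-1}=\Lambda^{-1}-\Lambda^{-1}(A+\Lambda^{-1})^{-1}\Lambda^{-1}.
\]
Thus $\theta=\omega tR_{1K}/(1+tR_{KK})$, with $0\le tR_{KK}\le1$. Since $A+\Lambda^{-1}$ is tridiagonal, the cofactor formula gives
\[
R_{1K}=\frac{(-1)^Ka^{K-1}}{\Lambda_{11}\Lambda_{KK}\det(A+\Lambda^{-1})}.
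\]
On $\mathscr G$, the matrix $A+\Lambda^{-1}$ lies between $(1+1/K)^{-1}(I+A)$ and $(1-1/K)^{-1}(I+A)$. So $|\theta|$ is within an absolute constant factor of $ta^{K-1}/\det(I+A)$. By Hadamard's inequality this quantity is at least $t(1/a+2)^{-K}$. The minimality of $K$ in (\ref{K}) gives $(1/a+2)^{-(K-3)}\ge(s/\sqrt n)^{\psi-1}$. Therefore
\[
|\theta|\ge\frac{\mu}{CK}\,n^{-1/2}(s/\sqrt n)^\psi\ge r_n
\]
for large $n$. \hfill$\square$

\medskip
The second lemma is the main step.

\begin{lemma}\label{lm2}
Uniformly in $F\in\R_D$, $(E_0\,\omega F)^2\le o(1)\,E_0F^2$.
\end{lemma}

\noindent{\bf Proof.}
We use Theorem 2.2 of \cite{SW22}. Suppose the data equal a random array $S$ with finite moments plus independent standard normal noise, and $\omega$ is a centered scalar function of $S$. Then every polynomial $F$ of degree at most $D$ satisfies
\begin{equation}\label{SW}
(E_0\,\omega F)^2\le E_0F^2\sum_{1\le|H|\le D}\kappa_H^2/H! .
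\end{equation}
Here $H$ runs over multisets of indices of $S$, $H!$ is the product of the factorials of the multiplicities, and $\kappa_H$ is the joint cumulant of $\omega$ and the entries of $S$ listed in $H$. The inequality applies to our $\omega$, because replacing it by $E_0(\omega\mid S)$ changes neither side. We show that $\sum_H\kappa_H^2\to0$.

View $H$ as a bipartite multigraph whose vertices are the rows $i$ and the columns $j\le p$ that occur in it. An index $(i,j)$ is an ordinary edge. An index $(i,x)$ or $(i,y)$ is a \emph{leg}, that is, an edge attached to row $i$ whose other end is free. Legs count toward the degree of a row, and parallel edges are treated as distinct. A set of edges is \emph{odd} if it contains an odd number of $x$-legs. Let $H$ have $r$ rows, $b$ columns, $e$ ordinary edges, $\ell$ legs and $\kappa$ connected components. Its cycle rank is $q=e-r-b+\kappa\ge0$.

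\smallskip\emph{Step 1: expansion into moments.}
Let $M_\pm$ be the formal moment generating series of $S$ given $\omega=\pm1$. The exponential generating series of the $\kappa_H$ is
\[
\frac{M_+-M_-}{M_++M_-}=\tanh\frac{\log M_+-\log M_-}2 .
\]
Changing $\omega$ changes only the signs of the $S_{ix}$. So the argument of $\tanh$ generates the cumulants $\kappa^+(B)$ of $S$ given $\omega=1$, over odd $B$ only. It follows that
\[
\kappa_H=\sum_{\mathcal B}\tanh^{(|\mathcal B|)}(0)\prod_{B\in\mathcal B}\kappa^+(B),
\qquad
\kappa^+(B)=\sum_{\mathcal B'}(-1)^{|\mathcal B'|-1}(|\mathcal B'|-1)!\prod_{B'\in\mathcal B'}E^+S^{B'} .
\]
Here $\mathcal B$ runs over partitions of the edges of $H$ into odd \emph{outer} blocks, and $\mathcal B'$ over partitions of $B$ into \emph{inner} blocks. The symbol $E^+S^{B'}$ denotes the mean, given $\omega=1$, of the product of the entries in $B'$.

Given $\omega$, the $f_i$ and $v_j$ are independent, so $\kappa^+(B)=0$ unless $B$ is connected. We keep only connected outer blocks. Each component of $H$ then contains an odd outer block, and hence an odd inner block. By the symmetry of $f_i$ and $v_j$, we have $E^+S^{B'}=0$ unless all degrees in $B'$ are even. We may therefore assume that all degrees in $H$ are even and that every component has a leg.

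\smallskip\emph{Step 2: threads.}
Call a vertex of $H$ a \emph{branch} vertex if its degree is at least four. A \emph{thread} is a maximal trail whose interior vertices have degree two. Each end of a thread is at a branch vertex or is the free end of a leg. Since every component has a leg, the threads partition the edges. Let $T\le D$ be their number.

The sum of $\deg-2$ over all vertices is $\ell+2q-2\kappa$, and $\deg\le2(\deg-2)$ at a branch vertex. Counting thread ends gives $2T\le\ell+2(\ell+2q)$, so
\begin{equation}\label{T}
T\le2(\ell+q).
\end{equation}
An inner block with even degrees is a union of threads. Hence at most $T^{2T}$ nested partitions contribute in Step 1. Since $|\tanh^{(j)}(0)|\le j!$, each has a coefficient of absolute value at most $T^{2T}$.

\smallskip\emph{Step 3: one product of moments.}
Fix a nested partition and expand $S_{ij}=\sum_lf_{il}v_{jl}$. This gives each edge a label $l\in\{1,\ldots,K\}$, where $y$-legs have label $1$ and $x$-legs have label $K$. Within an inner block, a column of degree $d>0$ contributes $(m/p)m^{-d/2}$ if the labels of its edges agree, and zero otherwise. By Wick's formula, a row contributes a sum over pairings of its edges, with a factor $A_{ll'}$ for a pair labeled $l,l'$. All terms are nonnegative. Since $m\le p$, the columns and legs of all blocks together contribute at most $t^{\ell/2}m^{-e/2}(m/p)^b$.

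Consider a nonzero term of an odd inner block, and fix $1\le l<K$. Each column carries an even number of edges with label above $l$, and the number of such legs is odd. So an odd number of Wick pairs \emph{cross} $l$, meaning that one label is at most $l$ and the other is larger. This has two consequences.

First, $A$ is tridiagonal, so a crossing pair has labels $l$ and $l+1$. Thus all the labels $2,\ldots,K-1$ occur, and they occur on distinct columns. Every component contains an odd inner block, so
\begin{equation}\label{b}
b\ge\kappa(K-2).
\end{equation}
Second, a thread whose end labels lie on the same side of $l$ contains an even number of crossing pairs. So $l$ is crossed by a pair at a branch row or by the two end labels of a thread. Summing over $l$ and over components, the label differences of the threads and of the pairs at branch rows total at least $\kappa(K-1)$ in absolute value.

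Now fix the pairings at the branch rows, in at most $(2T)^T$ ways, and the labels at the thread ends, in at most $K^{2T}$ ways. Sum over the other labels. A thread with $L$ interior rows and end labels $l,l'$ then contributes $(A^L)_{ll'}$. The vector $u=(\varrho^{|j-l'|})_{j\le K}$ satisfies $Au\le a(2+\varrho+1/\varrho)u\le(1-a)u$ entrywise, so
\[
(A^L)_{ll'}\le(1-a)^L\varrho^{|l-l'|}\qquad(L\ge0).
\]
In particular $A_{ll'}\le\varrho^{|l-l'|}$ for pairs at branch rows. Let $L_1,\ldots,L_T$ be the numbers of interior rows of the threads. We have shown that
\begin{equation}\label{kap}
|\kappa_H|\le(2T^5K^2)^T\,(1-a)^{L_1+\cdots+L_T}\,\varrho^{\kappa(K-1)}\,t^{\ell/2}m^{-e/2}(m/p)^b .
\end{equation}

\smallskip\emph{Step 4: summation.}
At most $n^rp^b$ multisets have the same shape as $H$, that is, agree with it after renaming rows and columns. Substituting $t=\mu m/n$ gives the identity
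\[
n^rp^b\,t^\ell m^{-e}\Big(\frac mp\Big)^{2b}
=\mu^\ell\Big(\frac np\Big)^b\Big(\frac{m^2}n\Big)^{\kappa-q}\Big(\frac mn\Big)^{\ell+e-2r}.
\]
Every row has degree at least two, so the last factor is at most one. Also $n/m^2\le4K^2n^{-2\delta}\le\mu$ for large $n$. By (\ref{b}), (\ref{K}) and (\ref{T}),
\[
\varrho^{2\kappa(K-1)}\,n^rp^b\,t^\ell m^{-e}\Big(\frac mp\Big)^{2b}
\le\mu^{\ell+q}\Big\{\frac{m^2}n\Big(\frac{n\varrho^2}p\Big)^{K-2}\Big\}^\kappa
\le\mu^{T/2}.
\]
A shape with $T$ threads is determined by $L_1,\ldots,L_T$ and by the attachments of the $2T$ thread ends. Each end is at one of at most $T$ branch rows, at one of at most $T$ branch columns, or is free of type $x$ or $y$. This gives at most $(4T)^{2T}$ choices of attachments. Since $\sum_{L\ge0}(1-a)^{2L}\le1/a$, the bound (\ref{kap}) yields
\[
\sum_{1\le|H|\le D}\kappa_H^2\le\sum_{T\ge1}\big(64\,D^{12}K^4\mu^{1/2}/a\big)^T .
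\]
Here $D=\mu^{-1/30}$, so $D^{12}\mu^{1/2}=\mu^{1/10}$. As $K=O(\log n)$, the sum tends to zero. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{th3}.}
By Lemma \ref{lm1}, it remains to pass from $P_0$ to $\Pi$. Given any $(V,\omega)$, the data form a centered Gaussian vector of dimension $N=n(p+2)\le n^C$, with covariance $I\preceq\Gamma\preceq n^CI$. Let $|F|_1$ be the sum of the absolute coefficients of $F\in\R_D$. Bounds on Gaussian moments give $E(F^2\mid V,\omega)\le n^{CD}|F|_1^2$.

For the reverse inequality, expand $F$ in normalized Hermite polynomials of $\Gamma^{-1/2}$ times the data. There are at most $(N+1)^D$ terms, and each coefficient is at most $E(F^2\mid V,\omega)^{1/2}$ in absolute value. Each Hermite polynomial has $|\cdot|_1\le(2D)^D$. The rows of $\Gamma^{-1/2}$ have $\ell_1$ norm at most $\sqrt N$, so the substitution multiplies $|\cdot|_1$ by at most $N^{D/2}$. Hence $|F|_1^2\le n^{CD}E(F^2\mid V,\omega)$.

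These two bounds hold for all $(V,\omega)$. Since $\delta\le1/2$, we have $D\le n^{1/60}$, and (\ref{good}) gives
\[
E_0(F^21_{\mathscr G^c})\le e^{-\sqrt n}n^{CD}E_\Pi F^2=o(1)\,E_\Pi F^2 .
\]
By Lemma \ref{lm2},
\[
P_0(\mathscr G)\,|E_\Pi\,\omega F|\le|E_0\,\omega F|+\{E_0(F^21_{\mathscr G^c})\}^{1/2}=o(1)(E_\Pi F^2)^{1/2},
\]
which is (\ref{corr}). Write $\|\cdot\|_\Pi$ for the $L_2$ norm under $\Pi$. Then
\[
\|F-\theta\|_\Pi\ge E_\Pi\{(\theta-F)\sgn(\theta)\}\ge E_\Pi|\theta|-o(1)\big(\|F-\theta\|_\Pi+\|\theta\|_\Pi\big).
\]
Lemma \ref{lm1} gives $\|\theta\|_\Pi\le CE_\Pi|\theta|$ and $E_\Pi|\theta|\ge r_n$. This proves (\ref{mse}). \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{th4}.}
Suppose that $\widetilde\theta$ satisfies (\ref{pc}). Put
\[
\rho_0=1/\log p,\qquad L=\lceil24\log n\rceil,\qquad \rho=\rho_0/\sqrt L,\qquad m=\lceil n/(\rho^2s)\rceil .
\]
Consider the bipartite problem with $N_1=n/2+1$, $k_1=m+1$, $N_2=p$ and $k_2=s$. Since $m\le Cn^{1/2-\delta}(\log p)^3$ and $s\le p^{1/(2+\delta)}$, the conjecture applies with a smaller value of $\delta$. Under the alternative we condition on the planted row set $U$ and column set $J$, and put $v=1_J/\sqrt s$. Under the null hypothesis we put $v=0$. We construct a test whose error probabilities tend to zero.

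\smallskip\emph{Step 1: Gaussian copies.}
We use a rejection kernel and Gaussian cloning, as in \cite{MW15,BBH18}. Let $\varphi_0$ and $\varphi_1$ be the $N(0,1)$ and $N(\rho_0,1)$ densities. Replace each entry equal to one by a draw from $\varphi_1$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_1)_+$. Rejection sampling from $\varphi_0$ produces the latter with probability at least $1/2$ per trial, so $n$ trials per entry suffice with probability tending to one.

A Bernoulli$(1/2)$ entry is mapped to within total variation distance $\int(\varphi_1-2\varphi_0)_+\le\Phi(\rho_0/2-(\log2)/\rho_0)=o(1/(np))$ of $N(0,1)$. Up to $o(1)$ in total variation, we thus obtain $\rho_0\sqrt s\,1_Uv^T$ plus a standard Gaussian matrix. Combine this with $L-1$ fresh standard Gaussian matrices through an orthogonal $L\times L$ matrix whose first column has all entries $L^{-1/2}$. The result is $L$ independent copies of
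\[
Y=\rho\sqrt s\,1_Uv^T+\text{standard Gaussian noise}.
\]

\smallskip\emph{Step 2: a regression sample.}
For each copy $Y$ and each row index $i$, we build a sample using fresh randomness. We describe its law under the null hypothesis, and under the alternative when $i\in U$.

Delete row $i$ of $Y$ and multiply on the left by a Haar orthogonal matrix. This gives $\rho\sqrt{ms}\,uv^T$ plus independent standard noise, with $u$ uniform on the unit sphere of $\R^{n/2}$. Draw $\chi^2\sim\chi^2_{n/2}$ and let $b=\chi/(\rho\sqrt{ms})$, which is at most one if $\chi^2\le n$. Multiply the matrix by $b$ and add fresh noise of variance $1-b^2$. As $\chi u\sim N(0,I)$, the resulting rows are independent $N(0,I+vv^T)$. Use them as the odd rows of an $n\times p$ matrix $W_0$, and let its even rows be independent $N(0,2I)$.

Draw $x,y\sim N(0,I_n)$ independently and put $f=(x+y)/\sqrt2$. Let $Y_i\in\R^p$ be the deleted row and $Z$ a fresh standard Gaussian matrix. If $\|f\|_2^2\le4n$, set
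\[
W=W_0+\frac{fY_i^T}{2\sqrt n}+\Big(I-\frac{ff^T}{4n}\Big)^{1/2}Z .
\]
Given $(x,y)$, the noise in the last two terms has independent $N(0,I_n)$ columns. Hence
\begin{equation}\label{W}
W=W_0+\mu fv^T+Z',\qquad \mu=\rho\sqrt{s/(4n)}\le1,
\end{equation}
where $Z'$ is standard Gaussian and independent of $(W_0,x,y)$. The conditions $\chi^2\le n$ and $\|f\|_2^2\le4n$ fail with exponentially small probability. In that case we output an arbitrary sample.

\smallskip\emph{Step 3: the parameter.}
Under (\ref{W}) the rows of $(W,x,y)$ are independent and Gaussian, with
\[
\Sigma_1=2I+(1+\mu^2)vv^T,\qquad \Sigma_2=3I+\mu^2vv^T .
\]
These have eigenvalues in $[2,4]$, and $\Sigma_2-\frac32\Sigma_1$ has rank at most one. Under the null hypothesis the law belongs to $\scrP_2$, with $\theta=0$ and $\beta=\gamma=0$.

Under the alternative, let $w_j$ be the $j$th row of $W$. In \emph{both} populations, $v^Tw_j$ equals $\mu f_j$ plus an independent $N(0,3)$ variable. The part of $w_j$ orthogonal to $v$ is independent of $(v^Tw_j,x_j,y_j)$. So the conditional law of $(x_j,y_j)$ given $w_j$ is the same in the two populations. Both conditional means equal $\mu v^Tw_j/\{\sqrt2(3+\mu^2)\}$, and the conditional covariance is
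\[
\begin{pmatrix}1-t&-t\\-t&1-t\end{pmatrix},\qquad t=\frac{\mu^2}{2(3+\mu^2)}\in\Big[\frac{\mu^2}8,\frac18\Big].
\]
Thus the law again belongs to $\scrP_2$, with $\beta$ and $\gamma$ proportional to $v$ and $\theta=-t/(1-t)$. For large $n$,
\[
|\theta|\ge\frac s{32\,nL(\log p)^2}>\frac{2s}{n(\log p)^4}.
\]

\smallskip\emph{Step 4: the test.}
Reject if there is an $i$ for which $|\widetilde\theta|>s/\{n(\log p)^4\}$ on more than half of the $L$ samples built with that $i$. For fixed $i$ these samples are independent. By (\ref{pc}), each vote is correct with probability at least $0.7$ under the null hypothesis, and also under the alternative when $i\in U$. By Hoeffding's inequality the majority is then wrong with probability at most $e^{-0.08L}\le n^{-1.9}$. A union bound over the $N_1$ values of $i$ controls the error under the null hypothesis. Any single $i\in U$ controls it under the alternative. The test runs in polynomial time, which contradicts the conjecture. \hfill$\square$

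\end{document}
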